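# The exact cost of conditionally heteroscedastic variances in Gaussian deconvolution with replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the density of a latent variable $X$ from a fixed number $J\ge2$ of replicates on each of $n$ individuals. Given $X$, the errors are normal with standard deviation $\sigma(X)$, where the smooth function $\sigma$ is unknown and is restricted only by a bound $\sigma\le d$. The known lower bound for this model comes from its homoscedastic submodel. We show that the full model is harder, and by exactly how much: the error variance is in effect multiplied by an explicit factor between $4/3$ and $2$. Over a Sobolev class of order $m$ on the line, the minimax mean integrated squared error is asymptotically $(4/3)^m$ times the homoscedastic one. Over normal mixtures the polynomial rate itself deteriorates, and we find its exponent; for instance, $2/3$ can become $1/2$. For the compactly supported Sobolev class of Delaigle, Meister and Zhang, there is no first order loss when $d$ is fixed, but the factor reappears when $d^2\log n\to0$ and $nd^{2m+1}\to\infty$. In that class, the error-free rate is attainable if and only if $d=O(n^{-1/(2m+1)})$.

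*MSC2020 subject classifications:* Primary 62G07; secondary 62C20

*Keywords:* Deconvolution; exact minimax constants; harmonic functions; replicated measurements; signal-dependent errors

## 1. Introduction

In the classical measurement error model, a variable $X$ is observed up to an additive error that is independent of $X$. When the error is normal, the difficulty of estimating the density $f_X$ is well understood. Over Sobolev-type classes, the deconvolution kernel estimator of [2] and [20] attains the optimal logarithmic rates [7]. Sharp constants were obtained by [6] for periodic densities and by [1] for supersmooth densities. Polynomial rates are possible when $f_X$ is as smooth as the error density; see [14], and [11] for normal mixtures.

In many applications the size of the error changes with the quantity being measured. This has led [19] and [17] to consider replicated data of the form

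$$W_{i,j}=X_i+\sigma(X_i)U_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,J,\tag{1.1}$$

with $\sigma$ unknown. Recently, Delaigle, Meister and Zhang [3] constructed a consistent Legendre series estimator in this model. For normal $U_{i,j}$, $\|\sigma\|_\infty\le d$ and a compactly supported $f_X$ with $m$ derivatives, its mean integrated squared error (MISE) is of order $(\log\log n/\log n)^{2m}$. They proved that this rate is optimal by taking $\sigma$ constant and known and adapting [13]. Earlier, [12] had proposed a kernel estimator for normal errors with unknown individual variances, based on the unbiased estimators of [21].

A lower bound obtained with a constant $\sigma$ cannot reveal whether the dependence of the errors on $X$ has a cost. We prove that it does, and we compute the cost. It is described by one explicit function $\kappa$, which is the same for every fixed $J\ge2$ and increases from $\kappa(0)=4/3$ to $\kappa(2)=2$. For normal errors and $\sigma\le d$, we obtain the following results.

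* Over Sobolev classes on $\mathbb R$, $J$ replicates are asymptotically worth $3J/4$ homoscedastic ones (Theorem 1).
* Over location mixtures of normal densities with variance $\tau^2$, the minimax exponent falls from $\alpha/(\alpha+1)$ to $\alpha/\{\alpha+\kappa(\alpha)\}$, where $\alpha=J\tau^2/d^2$ (Theorem 2).
* Over the class of [3], their upper bound for fixed $d$ cannot be improved even by a constant factor, once their tuning constant is optimised. We also determine the minimax risk when $d\to0$, the setting for which Appendix A.4 of [3] leaves the rate open (Theorem 3).

As far as we know, these are the first lower bounds for normal errors that separate (1.1) from its homoscedastic submodel.

Our upper and lower bounds solve two dual extremal problems. The underlying duality for linear functionals goes back to [4], and [15] showed how complex analysis can evaluate such problems and explain elbows in the rates. We take this general strategy from them. The extremal problem that arises here is a weighted approximation problem on a slit disc, which we solve explicitly on the exponential scale.

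Section 2 describes the model and derives that problem. Section 3 defines $\kappa$ and constructs an estimator. Section 4 contains the matching lower bounds, and Section 5 treats compactly supported densities and small errors. All proofs are in the appendix.

## 2. Model and challenges

We observe (1.1) with $J\ge2$ fixed, where the $X_i\sim f_X$ and the $U_{i,j}\sim N(0,1)$ are all independent. Let $\Sigma(d)$ be the set of infinitely differentiable functions $\sigma:\mathbb R\to(0,d]$. As in the theorems of [3], no bound is placed on the derivatives of $\sigma$. With $\|\cdot\|$ the $L_2$ norm, the minimax risk over a class $\mathcal C$ of densities is

$$R_n(\mathcal C,d)=\inf_{\hat f}\ \sup_{f_X\in\mathcal C,\ \sigma\in\Sigma(d)}\mathbb E\|\hat f-f_X\|^2 .$$

We write $R_n^0(\mathcal C,d)$ for the minimax risk when it is known that $\sigma\equiv d$.

Throughout, $\varphi_s$ is the $N(0,s^2)$ density and $g^{\rm ft}(t)=\int e^{itx}g(x)\,dx$. The operator $\Pi_T$ is the orthogonal projection of $L_2(\mathbb R)$ onto the functions whose Fourier transform vanishes outside $[-T,T]$. For a signed measure $\nu$, $\|\nu\|$ is its total variation norm.

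Put $s^2=d^2/J$, $J'=(J-1)/2$ and $V_i=\sigma^2(X_i)/d^2\in(0,1]$. The statistics

$$Y_i=\frac1J\sum_{j=1}^JW_{i,j},\qquad S_i=\frac1{2d^2}\sum_{j=1}^J(W_{i,j}-Y_i)^2$$

are sufficient. Given $X_i$ they are independent, $Y_i\sim N(X_i,s^2V_i)$, and $S_i$ is distributed as $V_i\xi$, where $\xi$ is gamma with shape $J'$ and scale 1. Therefore

$$\mathbb E\{e^{itY_i}h(S_i)\mid X_i\}=e^{itX_i}\,e^{-\mu v}\,\mathbb Eh(v\xi),\qquad\text{with }v=V_i,\ \ \mu=s^2t^2/2.\tag{2.1}$$

To estimate $f_X^{\rm ft}(t)$, we thus look for an $h$ with small second moment such that $\mathbb Eh(v\xi)$ is close to $e^{\mu v}$, in relative terms, for all $v\in(0,1]$.

Let $b_k=J'(J'+1)\cdots(J'+k-1)/k!$, and let $L_k$ be the Laguerre polynomials defined by

$$\sum_{k\ge0}L_k(x)r^k=(1-r)^{-J'}\exp\{-xr/(1-r)\},\qquad|r|<1.\tag{2.2}$$

They are orthogonal for the law of $\xi$, with $\mathbb EL_k^2(\xi)=b_k$. Taking $x=v\xi$ and expectations in (2.2) shows that $\tilde L_k=(-1)^kL_k/b_k$ satisfies

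$$\mathbb E\tilde L_k(v\xi)=(v-1)^k.\tag{2.3}$$

So $\mathbb Eh(v\xi)$ is a power series in $v-1$, and the size of $h$ corresponds to the size of this series on the complex disc $|v-1|\le1$.

If $v=1$ is known, we can take $h\equiv e^{\mu}$, with second moment $e^{2\mu}$. The exactly unbiased choice, which underlies [12], reproduces $e^{\mu v}$ on the whole disc, including at $v=2$. Its second moment at $v=1$ is $e^{2\mu}\sum_k\mu^{2k}/(k!^2b_k)=e^{4\mu+o(\mu)}$, as if the error variance had been doubled. However, accuracy is needed only on the radius $(0,1]$ of the disc. The challenge is to find how much of the doubling can be avoided, and to prove that no estimator, of whatever form, avoids more.

## 3. Methodology for estimating $f_X$

We shall see that a relative bias $e^{-\alpha\mu}$ can be achieved with a second moment of about $e^{2\kappa(\alpha)\mu}$, where, for $\alpha\ge0$,

$$\kappa(\alpha)=\inf_{0<w\le1}\Big\{\frac12\Big(w+\frac1w\Big)^2+\frac{\pi\alpha+2w-2/w}{4\arctan w}\Big\}-\alpha .\tag{3.1}$$

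We also set $\kappa(\infty)=2$. For orientation, $\kappa(0.1)\approx1.55$ and $\kappa(1)\approx1.93$.

**Lemma 1.** *The function $\kappa$ is continuous, concave and nondecreasing on $[0,\infty)$. Moreover, $\kappa(0)=4/3$, $\kappa(\alpha)<2$ for $\alpha<2$, and $\kappa(\alpha)=2$ for $\alpha\ge2$.*

The next lemma supplies the required approximation, in the variable $z=v-1$.

**Lemma 2.** *Fix $\alpha\in[0,\infty]$ and $\delta\in(0,1)$. There are constants $C$ and $\beta$ such that, for every $\lambda>0$, some function $G$ holomorphic on $|z|<(1-\delta)^{-1}$ satisfies*

$$\sup_{-1\le z\le0}|G(z)-1|\le Ce^{-\beta\lambda},$$

$$|G(z)e^{\mu(1+z)}|\le Ce^{\{\kappa(\alpha)-\delta/4\}\lambda}\quad\text{for }|z|\le(1-\delta)^{-1/2}\text{ and }0\le\mu\le(1-\delta)\lambda .\tag{3.2}$$

*If $\alpha<2$ then $\beta>\alpha$. If $\alpha\ge2$ then $G\equiv1$ and $\beta=\infty$.*

Given $\alpha$, $\delta$ and $\lambda$, let $T=\{2(1-\delta)\lambda\}^{1/2}/s$. For $|t|\le T$, expand $G(z)e^{s^2t^2(1+z)/2}=\sum_ka_k(t)z^k$ and put $h_t=\sum_ka_k(t)\tilde L_k$. Our estimator is

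$$\hat f_T(x)=\operatorname{Re}\frac1{2\pi n}\sum_{l=1}^n\int_{-T}^Te^{it(Y_l-x)}h_t(S_l)\,dt.\tag{3.3}$$

**Proposition 1.** *For every square integrable density $f_X$ and every measurable $\sigma$ with values in $(0,d]$,*

$$\mathbb E\|\hat f_T-\Pi_Tf_X\|^2\le C\|f_X\|^2e^{-2\beta\lambda}+CTn^{-1}e^{\{2\kappa(\alpha)-\delta/2\}\lambda},\tag{3.4}$$

*where $\beta$ is as in Lemma 2 and $C$ depends only on $\alpha$, $\delta$ and $J$.*

## 4. Theoretical properties

Our lower bounds perturb $f_X$ at a high frequency and, at the same frequency, perturb the local distribution of the variances. The second perturbation hides the first in the joint law of the means $Y_i$ and the sums of squares $S_i$. Its shape is given by the following counterpart of Lemma 2.

**Lemma 3.** *Fix $\alpha\in[0,\infty]$ and $\delta\in(0,1)$. There are constants $C$, $\rho\in(0,1)$ and $\beta'\ge0$ such that, for all large $\lambda$, some signed measure $\nu$ on $[1-\rho,1]$ satisfies $\int d\nu=1$, $\|\nu\|\le Ce^{\beta'\lambda}$ and*

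$$\Big|\int(v-1)^ke^{-\mu v}\,\nu(dv)\Big|\le\rho^ke^{-\{\kappa(\alpha)+\delta/2\}\lambda}\quad\text{for all }k\ge0\text{ and }\mu\ge(1+\delta)\lambda.\tag{4.1}$$

*If $\alpha=0$ then $\beta'=0$, and otherwise $\beta'<\min(\alpha,2)$.*

For an integer $m\ge1$ and $c>0$, let $\mathcal S(c,m)$ be the class of densities $f$ in the Sobolev space $H^m(\mathbb R)$ with $\|f^{(m)}\|^2\le c$.

**Theorem 1.** *In the model of Section 2, for fixed $c,d>0$, $m\ge1$ and $J\ge2$, as $n\to\infty$,*

$$R_n\{\mathcal S(c,m),d\}\sim c\Big(\frac43\cdot\frac{d^2}{J\log n}\Big)^m,\qquad\text{whereas}\qquad R_n^0\{\mathcal S(c,m),d\}\sim c\Big(\frac{d^2}{J\log n}\Big)^m.$$

For smoother densities the loss affects the rate. Let $\mathcal N(\tau)$ be the class of densities $\varphi_\tau*P$, where $P$ is any probability measure on $\mathbb R$.

**Theorem 2.** *In the model of Section 2, fix $\tau,d>0$ and $J\ge2$, and let $\alpha=J\tau^2/d^2$. As $n\to\infty$,*

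$$R_n\{\mathcal N(\tau),d\}=n^{-\alpha/\{\alpha+\kappa(\alpha)\}+o(1)},\qquad\text{whereas}\qquad R_n^0\{\mathcal N(\tau),d\}=n^{-\alpha/(\alpha+1)+o(1)}.$$

For example, with two replicates and $\tau=d$, the exponent drops from $2/3$ to $1/2$. There is a transition at $\alpha=2$. From that point on, the unbiased choice $G\equiv1$ gives the optimal exponent $\alpha/(\alpha+2)$. Below it, accepting a small bias yields a strictly larger exponent. The homoscedastic statements are of a classical type, and we include them for comparison.

**Remark 1.** Any fixed amount of heteroscedasticity has a cost. If $\sigma$ is also required to satisfy $\sigma^2\ge(1-\rho)d^2$ for a fixed $\rho\in(0,1)$, the lower bounds in Theorems 1 and 2 hold with $1+\rho/3$ in place of $4/3$ and $\kappa(\alpha)$. This is proved at the end of Appendix A.4. We do not claim that this factor is sharp.

**Remark 2.** The functions $\sigma$ in our lower bounds are smooth but oscillate faster as $n$ grows. The theorems therefore do not cover classes in which derivatives of $\sigma$ are uniformly bounded. Also, (3.3) serves to show that the lower bounds are attained. It uses $d$ and, in Theorem 2, $\tau$, and we do not study data-driven versions.

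## 5. Compactly supported densities and small errors

Let $\mathcal F(c,m)$ be the class studied in [3]. It consists of the densities $f$ that are supported in $[-1,1]$, are $m$ times continuously differentiable on $(-1,1)$, and satisfy $\int_{-1}^1\{f^{(m)}\}^2\le c$. These densities may jump at $\pm1$, so for small errors we apply a boundary correction to (3.3); see (A.7). We now let $d$ depend on $n$.

**Theorem 3.** *In the model of Section 2, fix $c>0$, $m\ge1$ and $J\ge2$, and let $d=d_n>0$ be bounded. Write $R_n$ and $R_n^0$ for the two risks over $\mathcal F(c,m)$, and put $\Lambda_n=\log(nd^{2m+1})$.*

*(a). If $d^2\log n\to\infty$, then*

$$R_n\sim R_n^0\sim c\,\{\log(d^2\log n)/\log n\}^{2m}.$$

*If $d^2\log n\asymp1$, then $R_n\asymp R_n^0\asymp(\log n)^{-2m}$.*

*(b). Suppose that $d^2\log n\to0$, $\Lambda_n\to\infty$ and $2m\log(1/d)/\Lambda_n\to r\in[0,\infty]$. Let $\alpha\in[0,\infty]$ solve $\alpha/\kappa(\alpha)=r$. Then*

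$$R_n\sim c\Big\{\frac{\kappa(\alpha)\,d^2}{J\Lambda_n}\Big\}^m,\qquad R_n^0\sim c\Big(\frac{d^2}{J\Lambda_n}\Big)^m.$$

*(c). $R_n=O(n^{-2m/(2m+1)})$ if and only if $d=O(n^{-1/(2m+1)})$.*

The solution in (b) exists and is unique, because Lemma 1 implies that $\alpha/\kappa(\alpha)$ increases continuously and strictly from 0 to $\infty$. In (b), the factor $\kappa(\alpha)$ equals $4/3$ when $d=n^{-o(1)}$. When $d=n^{-a}$ with $0<a<1/(2m+1)$, it equals 2 precisely if $a\ge1/(4m+1)$.

For fixed $d$ and $J=2$, Theorem 1(b) of [3], with truncation parameter $\lfloor c_0\log n/\log\log n\rfloor$, bounds the MISE of their estimator by $\{1+o(1)\}\,c\,c_0^{-2m}(\log\log n/\log n)^{2m}$ for any $c_0\in(0,1)$. By part (a), this bound becomes sharp as $c_0\uparrow1$.

For small errors, [3] conjectured that their estimator attains polynomial rates only if $\|\sigma\|_\infty$ vanishes exponentially fast. We make no claim about that particular estimator. Parts (b) and (c) show that, with normal errors, the model imposes no such restriction: any polynomial decay of $d$ gives a polynomial minimax rate.

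## Appendix A: Technical arguments

Below, $C$ denotes a positive constant that may change from line to line. It may depend on fixed parameters, but never on $n$, $\lambda$, $k$, $f_X$ or $\sigma$. The open unit disc is denoted by $\mathbb D$.

We use two standard results from complex analysis.

* *Extended maximum principle* [16, Theorem 3.6.9]. Let a subharmonic function on a bounded domain be bounded above. If its upper limit is at most $M$ at all but finitely many boundary points, then it is at most $M$ throughout the domain.
* *Hörmander's theorem* [10, Theorem 4.4.2], in the case of the disc. There is an absolute constant $C_0$ with the following property. If $\phi$ is subharmonic on $\mathbb D$ and $\int_{\mathbb D}|g|^2e^{-\phi}<\infty$, then $\bar\partial u=g$ has a distributional solution with $\int_{\mathbb D}|u|^2e^{-\phi}\le C_0\int_{\mathbb D}|g|^2e^{-\phi}$.

### A.1. A harmonic function on the slit disc

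For $A\in[1/3,3]$, define

$$\Theta_A(w)=\frac2\pi\big\{(w^2+w^{-2}-2A)\arctan w+w-w^{-1}\big\}.$$

The singularity at 0 is removable, so $\Theta_A$ is holomorphic on $\mathbb D$. It is odd and has real Taylor coefficients. Differentiation gives

$$\Theta_A'(w)=\frac4\pi\cdot\frac{q(w^2)-A}{1+w^2},\qquad q(z)=1+z+\frac1z-\frac{(1+z)^2(1-z)}{z}\cdot\frac{\arctan\sqrt z}{\sqrt z}.\tag{A.1}$$

Inserting the series of the arctangent, we find

$$q(z)=\frac13+\sum_{j\ge1}q_jz^j,\qquad q_j=\frac{(-1)^j\,32j}{(4j^2-1)(4j^2-9)}.$$

By (A.1), $q(1)=3$ and $q'(z)\to0$ as $z\downarrow-1$. The latter fact means that $q_1=\sum_{j\ge2}j|q_j|$. Hence $q'>0$ on $(-1,1)$, and there is a unique $z_*\in[0,1]$ with $q(z_*)=A$. By (A.1), $\sqrt{z_*}$ is the unique minimiser of $\Theta_A$ on $[0,1]$.

**Proof of Lemma 1.** The map $A\mapsto\alpha=-\min_{[0,1]}\Theta_A$ is continuous and strictly increasing. It sends $1/3$ to $0$ and, since $\Theta_A(1)=1-A$, it sends $3$ to $2$. The expression in braces in (3.1) equals

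$$1+A+\frac{\pi\{\alpha+\Theta_A(w)\}}{4\arctan w}.$$

The last term is nonnegative and has infimum 0. To see this, take $w=\sqrt{z_*}$ if $A>1/3$, and use $\Theta_{1/3}(w)=O(w^3)$ otherwise. Thus

$$\kappa(\alpha)=1+A-\alpha,\qquad0\le\alpha\le2.\tag{A.2}$$

This gives continuity on $[0,2]$, $\kappa(0)=4/3$ and $\kappa(2)=2$. If $\alpha<2$, then $2-\kappa(\alpha)=\alpha+\Theta_A(1)>0$.

By (3.1), $\kappa$ is an infimum of affine functions with nonnegative slopes, so it is concave and nondecreasing. Taking $w=1$ shows that $\kappa\le2$, whence $\kappa=2$ on $[2,\infty)$. □

For $\alpha\in[0,2)$, let $A$ and $z_*<1$ correspond to $\alpha$ as above, and put

$$\Phi(z)=\alpha+\Theta_A(\sqrt z),\qquad\psi=\operatorname{Re}\Phi.$$

We use the principal square root, with $\sqrt x=i|x|^{1/2}$ for $x<0$.

**Lemma 4.** *Let $0\le\alpha<2$.*

*(a). The function $\psi$ is bounded and continuous on $\overline{\mathbb D}\setminus\{-1\}$, is harmonic on $\mathbb D\setminus(-1,0]$, and satisfies $\psi(\bar z)=\psi(z)$. Moreover, $\psi=\alpha$ on $(-1,0]$, $\psi\ge0=\psi(z_*)$ on $[0,1]$, and $\psi(z)=1+\operatorname{Re}z-\kappa(\alpha)$ for $|z|=1$, $z\ne-1$.*

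*(b). If $\alpha>0$, then $\psi$ is superharmonic on $\mathbb D$.*

*(c). There is a simple polygonal arc $\Gamma$ from $z_*$ to a point $z_1$ with $|z_1|=1$ and $\operatorname{Im}z_1>0$, all of whose other points lie in the open upper half disc, such that $\psi<0$ on $\Gamma\setminus\{z_*\}$. It starts with a segment, parametrised by small $y\ge0$, on which, for some $b_*>0$,*

$$\Phi(z_*+iy)=-b_*y^2+O(y^3)\ \text{ if }\alpha>0,\qquad\Phi(ye^{2\pi i/3})=-b_*y^{3/2}+O(y^{5/2})\ \text{ if }\alpha=0.\tag{A.3}$$

**Proof.** (a). The function $\Theta_A$ is continuous on $\overline{\mathbb D}\setminus\{\pm i\}$ and purely imaginary on the imaginary axis. On the right unit semicircle we have $\operatorname{Re}\arctan w=\pi/4$ and $w^2+w^{-2}=2\operatorname{Re}w^2$, and $w-w^{-1}$ is imaginary. So $\operatorname{Re}\Theta_A(w)=\operatorname{Re}w^2-A$ there, and (A.2) gives the stated boundary values.

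For boundedness, write $w^2+w^{-2}-2A=(w+1/w)^2-2-2A$. Then note that $|\operatorname{Re}\arctan w|\le\pi/4$ on $\mathbb D$ and that $(w+1/w)^2\arctan w\to0$ as $w\to\pm i$. The other assertions follow from the definitions.

(b). Here $A>1/3$, so (A.1) gives $\Theta_A'(iy)<0$ for $|y|<1$. Hence $\operatorname{Re}\Theta_A(w)\le0$ when $\operatorname{Re}w\ge0$ and $w$ is close to such a point $iy$. Every point of $(-1,0]$ is therefore a local maximum of $\psi$, and the super-mean value inequality holds there on small circles. Elsewhere $\psi$ is harmonic.

(c). The expansions (A.3) follow from (A.1) and $q'(z_*)>0$. They show that a short initial segment, with $z_*$ removed, lies in one component $\Omega$ of $\{z\in\mathbb D:\operatorname{Im}z>0,\ \psi(z)<0\}$.

We have $\psi\ge0$ at every boundary point of $\Omega$ that lies in $\mathbb D\cup\{1\}$. Applying the extended maximum principle to $-\psi$, we see that $\partial\Omega$ must contain a point $z_1\neq\pm1$ of the upper unit semicircle with $\psi(z_1)<0$. All points of $\mathbb D$ close enough to $z_1$ then belong to $\Omega$. Since $\Omega$ is open and connected, we can continue the initial segment to $z_1$ by a polygonal path in $\Omega$, and then remove any loops. □

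### A.2. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $\rho=1-\delta$. If $\alpha\ge2$, then $G\equiv1$ satisfies (3.2), because $\rho(1+\rho^{-1/2})\le2-\delta$.

If $\alpha<2$, choose $\alpha'\in(\alpha,2)$ and $\epsilon>0$ such that

$$\beta:=\alpha'-2\epsilon>\alpha,\qquad\kappa(\alpha')+\epsilon\le\kappa(\alpha)+\delta/4.$$

Take $\psi$ and $\Gamma$ from Lemma 4, applied to $\alpha'$. The function $H(z)=1+\operatorname{Re}z-\psi(z)$ is bounded, continuous and subharmonic on $\mathbb D$. Its boundary value is $\kappa(\alpha')$ except at $-1$, so $H\le\kappa(\alpha')$. On $(-1,0]$ we have $H(x)=1+x-\alpha'$.

Let $\mathcal L$ be the union of $\Gamma$ and its reflection in the real axis. It cuts $\mathbb D$ into two components, and it avoids $[-1,0]$ because $z_*>0$. Let $\mathcal D$ be the component that contains $(-1,0]$. On $\mathcal L$ we have $\psi\le0$, and therefore $1+\operatorname{Re}z\le\kappa(\alpha')$. The rest of $\partial\mathcal D$ is a circular arc on which $\operatorname{Re}z\le\operatorname{Re}z_1$. It follows that $1+\operatorname{Re}z\le\kappa(\alpha')$ on $\mathcal D$.

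Choose $r\in(0,\epsilon]$ so small that $\psi\le\epsilon$ at all points of $\mathbb D$ within distance $r$ of $\mathcal L$, and set

$$\chi(z)=\max\{0,1-\operatorname{dist}(z,\mathcal D)/r\},\qquad g=e^{\lambda(1+z)}\,\bar\partial\chi .$$

In $\mathbb D$, the bounded function $\bar\partial\chi$ vanishes at distance more than $r$ from $\mathcal L$. Hence $|g|e^{-\lambda H}=|\bar\partial\chi|e^{\lambda\psi}\le Ce^{\epsilon\lambda}$. Hörmander's theorem with $\phi=2\lambda H$ yields a solution of $\bar\partial u=g$ with

$$\int_{\mathbb D}|u|^2e^{-2\lambda H}\le Ce^{2\epsilon\lambda}.$$

The function $F=\chi e^{\lambda(1+z)}-u$ satisfies $\bar\partial F=0$, so it is holomorphic on $\mathbb D$. Its $L_2(\mathbb D)$ norm is at most $Ce^{\{\kappa(\alpha')+\epsilon\}\lambda}$. By the mean value inequality, $|F(z)|$ obeys a bound of the same form for $|z|\le\sqrt\rho$.

On $\mathcal D$, the function $u=e^{\lambda(1+z)}-F$ is holomorphic. Each $x\in[-\rho,0]$ is the centre of a disc in $\mathcal D$, with radius not depending on $x$ or $\lambda$, on which $H\le H(x)+\epsilon$. The mean value inequality on this disc gives $|u(x)|\le Ce^{\lambda(1+x-\beta)}$.

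Now define $G(z)=F(\rho z)e^{-\lambda(1+\rho z)}$. The last bound shows that $|G-1|\le Ce^{-\beta\lambda}$ on $[-1,0]$. For $|z|\le\rho^{-1/2}$, the real part of $\mu(1+z)-\lambda(1+\rho z)$ is affine in $\mu$. It is at most $-(1-\sqrt\rho)\lambda\le-\delta\lambda/2$ at $\mu=0$, and it equals $-\delta\lambda$ at $\mu=\rho\lambda$. Together with the bound on $F$, this proves (3.2). □

**Proof of Lemma 3.** If $\alpha=0$, let $\alpha'=0$. Otherwise choose $0<\alpha'<\min(\alpha,2)$ with $\kappa(\alpha')>\kappa(\alpha)-\delta/2$. Take $\Phi$ and $\Gamma$ from Lemma 4, applied to $\alpha'$, and define on the closed upper half disc

$$Q(z)=\begin{cases}e^{\lambda\Phi(z)},&\alpha'>0,\\ e^{\lambda\Phi(z)}(1+\epsilon\lambda^{1/3}\sqrt z)^{-3},&\alpha'=0,\end{cases}$$

where $\epsilon>0$ is a small constant chosen below. The function $Q$ is bounded, is continuous except at $-1$, is holomorphic in the interior, and is real on $[0,1]$. It satisfies $|Q|\le e^{\lambda\psi}$.

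We first evaluate $I_\lambda=\int_{-1}^0\operatorname{Im}Q(x)\,dx$. Let $\Gamma'$ be $\Gamma$ followed by the upper circular arc from $z_1$ to $-1$. Cauchy's theorem gives $I_\lambda=-\operatorname{Im}\int_{\Gamma'}Q\,dz$. On the circular arc, $\psi\le\psi(z_1)<0$. So the part of $\Gamma'$ outside any fixed initial segment contributes an exponentially small amount. On a short initial segment we use (A.3) and dominated convergence.

If $\alpha'>0$, this gives

$$\lambda^{1/2}I_\lambda\to-\int_0^\infty e^{-b_*y^2}dy\ne0,\qquad\text{while}\quad\int_{-1}^0|Q|=e^{\alpha'\lambda}.$$

If $\alpha'=0$, it gives

$$\lambda^{2/3}I_\lambda\to-\operatorname{Im}\Big\{e^{2\pi i/3}\int_0^\infty e^{-b_*y^{3/2}}(1+\epsilon e^{\pi i/3}\sqrt y)^{-3}dy\Big\}.$$

This limit is nonzero at $\epsilon=0$, and we fix $\epsilon>0$ so small that it remains nonzero. In this case

$$\int_{-1}^0|Q|\le\int_0^\infty(1+\epsilon^2\lambda^{2/3}y)^{-3/2}dy=2\epsilon^{-2}\lambda^{-2/3}.$$

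For $\rho\in(0,1)$, let $\nu$ be the image under $x\mapsto1+\rho x$ of the measure $I_\lambda^{-1}\operatorname{Im}Q(x)\,dx$ on $(-1,0)$. Then $\int d\nu=1$. Moreover, $\|\nu\|\le C$ if $\alpha'=0$, and $\|\nu\|\le C\lambda^{1/2}e^{\alpha'\lambda}$ otherwise. This gives the required bound on $\|\nu\|$.

To bound $\mathcal M_k(\mu)=\int(v-1)^ke^{-\mu v}\nu(dv)$, we move the contour to the upper unit semicircle instead. By Lemma 4(a), for $\mu\ge\lambda/\rho$,

$$\begin{aligned}|\mathcal M_k(\mu)|&=\frac{\rho^k}{|I_\lambda|}\Big|\operatorname{Im}\int_{-1}^1x^ke^{-\mu(1+\rho x)}Q(x)\,dx\Big|\\&\le C\lambda^{2/3}\rho^k\max_{|z|=1}e^{-\mu(1+\rho\operatorname{Re}z)+\lambda\{1+\operatorname{Re}z-\kappa(\alpha')\}}\le C\lambda^{2/3}\rho^ke^{-\{\kappa(\alpha')+1/\rho-1\}\lambda}.\end{aligned}\tag{A.4}$$

Taking $\rho=1/(1+\delta)$ proves (4.1) for large $\lambda$. □

### A.3. General upper and lower bounds

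**Proof of Proposition 1.** By (3.2) and Cauchy's estimates,

$$|a_k(t)|\le C(1-\delta)^{k/2}e^{\{\kappa(\alpha)-\delta/4\}\lambda}.$$

Fix $r_0\in(\sqrt{1-\delta},1)$. Cauchy's estimates applied to (2.2) give $|L_k(x)|\le Cr_0^{-k}e^{xr_0/(1+r_0)}$ for $x\ge0$. Also $1/b_k\le C(k+1)^{1/2}$. So the series for $h_t$ converges, and

$$|h_t(x)|\le Ce^{\{\kappa(\alpha)-\delta/4\}\lambda}e^{xr_0/(1+r_0)}.$$

Since $2r_0/(1+r_0)<1$ and $V_i\le1$, we get $\mathbb E|h_t(S_i)|^2\le Ce^{\{2\kappa(\alpha)-\delta/2\}\lambda}$.

By (2.1) and (2.3), $\mathbb E\{e^{itY_i}h_t(S_i)\mid X_i\}=e^{itX_i}G(V_i-1)$, where the last factor does not depend on $t$. Thus, before the real part is taken, (3.3) has mean $\Pi_T\{f_X\,G(\sigma^2/d^2-1)\}$. Its integrated variance is at most $(\pi n)^{-1}T\sup_t\mathbb E|h_t(S_1)|^2$. Taking the real part cannot increase the distance to $\Pi_Tf_X$, and (3.4) follows. □

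**Proposition 2.** *Fix $\alpha\in[0,\infty]$ and $\delta\in(0,1)$, let $\lambda=\lambda_n\to\infty$, and take $\nu$ from Lemma 3. Put $T=\{2(1+\delta)\lambda\}^{1/2}/s$. Let $f_0$ be a square integrable density, and let $g_1,\dots,g_M$ be functions with essentially disjoint supports, zero integrals and equal nonzero $L_2$ norms. All of these, and $d$, may depend on $n$. Assume that, for large $n$:*

*(i) $f_\theta=f_0+\sum_j\theta_jg_j\in\mathcal C$ for all $\theta\in\{-1,1\}^M$, and $2\|\nu\|\,|g_j|\le f_0$ for all $j$;*

*(ii) $\|\Pi_Tg_j\|\le e^{-5\lambda}\|g_j\|$ for all $j$;*

*(iii) $f_0*\varphi_s\ge\zeta_n>0$ on an interval $\mathcal I_n$, where*

$$n\zeta_n^{-1}\|g_1\|^2e^{-\{2\kappa(\alpha)+\delta\}\lambda}\to0,\qquad n\|\nu\|\max_j\sup_{0<v\le1}\int_{\mathbb R\setminus\mathcal I_n}|g_j|*\varphi_{s\sqrt v}\to0.$$

*Then $R_n(\mathcal C,d)\ge\{1-o(1)\}M\|g_1\|^2$.*

**Proof.** *Step 1: random variances.* Let $\nu_0$ be the point mass at 1, and let $(X,V)$ have the law

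$$f_0(x)\,dx\ \tfrac12\big(\nu_0+|\nu|/\|\nu\|\big)(dv)+\sum_j\theta_jg_j(x)\,dx\ \nu(dv).$$

By (i), this is a probability measure, and its first marginal has density $f_\theta$. Let $\gamma_v$ be the density of $v\xi$. Given $(X,V)=(x,v)$, draw $(Y,S)$ from the density $\varphi_{s\sqrt v}(y-x)\gamma_v(u)$. The resulting density of $(Y,S)$ satisfies $p_\theta(y,u)\ge\frac12(f_0*\varphi_s)(y)\gamma_1(u)$.

If $\theta$ and $\theta'$ differ only in coordinate $j$, then $p_\theta-p_{\theta'}=\pm2\Delta_j$, where

$$\Delta_j(y,u)=\int(g_j*\varphi_{s\sqrt v})(y)\,\gamma_v(u)\,\nu(dv).$$

Their squared Hellinger distance therefore satisfies

$$\iint(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\frac4{\zeta_n}\iint\frac{\Delta_j^2}{\gamma_1}+2\iint_{y\notin\mathcal I_n}|\Delta_j|.\tag{A.5}$$

The last term is $o(1/n)$ by (iii). For the first term, direct integration gives

$$\int\frac{\gamma_v\gamma_{v'}}{\gamma_1}=\{1-(v-1)(v'-1)\}^{-J'}=\sum_kb_k(v-1)^k(v'-1)^k.$$

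We apply Plancherel's identity in $y$, using (4.1) for $|t|\ge T$ and $|\mathcal M_k|\le\rho^k\|\nu\|$ for $|t|<T$:

$$\begin{aligned}\iint\frac{\Delta_j^2}{\gamma_1}&=\frac1{2\pi}\int|g_j^{\rm ft}(t)|^2\sum_kb_k\mathcal M_k^2(s^2t^2/2)\,dt\\&\le(1-\rho^2)^{-J'}\big[e^{-\{2\kappa(\alpha)+\delta\}\lambda}\|g_j\|^2+\|\nu\|^2\|\Pi_Tg_j\|^2\big].\end{aligned}$$

Since $\|\nu\|\le Ce^{2\lambda}$ and $2\kappa(\alpha)+\delta<6$, condition (ii) shows that the second term in brackets is at most a constant times the first. By (iii), (A.5) is $o(1/n)$, uniformly over neighbouring $\theta$ and $\theta'$.

*Step 2: smooth variance functions.* We use the classical device of approximating a joint law by laws carried by graphs. Fix $n$ and $\theta$, and split $\mathbb R$ into the intervals $[l/N,(l+1)/N)$, $l\in\mathbb Z$. On each interval of positive probability, condition on $X$ lying in that interval. Let $v_N$ be the conditional quantile function of $V$ composed with the conditional distribution function of $X$. Set $v_N=1$ elsewhere.

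Then $v_N$ takes values in $[1-\rho,1]$, and $(\lfloor NX\rfloor,v_N(X))$ has the same law as $(\lfloor NX\rfloor,V)$. Moving $x$ by at most $1/N$ changes the normal law with mean $x$ and variance $s^2v$ by at most $1/(Ns\sqrt{1-\rho})$ in total variation. So replacing $V$ by $v_N(X)$ changes the law of $(Y,S)$ by at most twice this amount.

Mollifications of $v_N$ are infinitely differentiable, take values in $[1-\rho,1]$, and converge to $v_N$ almost everywhere. By Scheffé's lemma and dominated convergence, the corresponding laws of $(Y,S)$ converge in total variation. Hence there is $\sigma_\theta\in\Sigma(d)$, with $\sigma_\theta^2\ge(1-\rho)d^2$, such that the law of $(Y_1,S_1)$ under $(f_\theta,\sigma_\theta)$ is within $n^{-2}$ of $p_\theta$.

Let $\mathbb P_\theta$ be the law of the whole sample under $(f_\theta,\sigma_\theta)$. By sufficiency and Step 1, $\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$ uniformly over neighbours.

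*Step 3: Assouad's argument.* For any estimator $\hat f$, put $\hat\theta_j=\langle\hat f-f_0,g_j\rangle/\|g_j\|^2$. Bessel's inequality gives $\|\hat f-f_\theta\|^2\ge\|g_1\|^2\sum_j(\hat\theta_j-\theta_j)^2$. Since $(x-1)^2+(x+1)^2\ge2$, neighbours that differ in coordinate $j$ satisfy

$$\tfrac12\big\{\mathbb E_\theta(\hat\theta_j-\theta_j)^2+\mathbb E_{\theta'}(\hat\theta_j-\theta_j')^2\big\}\ge1-\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'}).$$

Averaging over $\theta$ and summing over $j$ completes the proof. □

*The homoscedastic case.* If $\sigma\equiv d$, then (3.3) with $h_t\equiv e^{s^2t^2/2}$ satisfies (3.4) with $\beta=\infty$ and with 1 in place of $\kappa(\alpha)$. Likewise, $\nu=\nu_0$ satisfies the conclusion of Lemma 3 with $\beta'=0$ and with 1 in place of $\kappa(\alpha)$. For this $\nu$ we have $V\equiv1$ in Step 1, so Proposition 2 bounds $R_n^0$. The statements about $R_n^0$ in Theorems 1, 2 and 3(b) thus follow by setting $\kappa=1$ in the proofs below.

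### A.4. Proofs of Theorems 1 and 2

Take $\alpha=0$ for Theorem 1 and $\alpha=\tau^2/s^2$ for Theorem 2. In both cases, write $\kappa=\kappa(\alpha)$ and let

$$\lambda=\frac{\log n}{2(\alpha+\kappa)}.$$

**Upper bounds.** The norm $\|f_X\|$ is bounded over both classes. For $\mathcal S(c,m)$, the right hand side of (3.4) is bounded by a negative power of $n$, and

$$\|f_X-\Pi_Tf_X\|^2\le cT^{-2m}=c\Big\{\frac{\kappa s^2}{(1-\delta)\log n}\Big\}^m.$$

For $\mathcal N(\tau)$, the right hand side of (3.4) is $O(e^{-2\alpha\lambda})$, and

$$\|f_X-\Pi_Tf_X\|^2\le Ce^{-\tau^2T^2}=Ce^{-2(1-\delta)\alpha\lambda}.$$

Since $\delta$ is arbitrary and $e^{-2\alpha\lambda}=n^{-\alpha/(\alpha+\kappa)}$, both upper bounds follow.

**Lower bounds.** Let $T$ be as in Proposition 2 and put $T'=(1+\delta)T$. We apply that proposition with $M=1$ and

$$g_1(x)=\eta\,\varphi_B(x)\sin(T'x),$$

where $B\ge3s/\delta$ is fixed and $\eta>0$ is chosen below. We have $\|g_1\|\asymp\eta$. For $|t|\le T$ we have $|g_1^{\rm ft}(t)|\le\eta e^{-B^2\delta^2T^2/2}\le\eta e^{-9\lambda}$, so (ii) holds.

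In both cases below, $f_0$ does not depend on $n$, and

$$f_0(x)\ge C^{-1}(1+x^2)^{-1},\qquad\eta\|\nu\|\to0,\qquad\eta\le e^{-\alpha\lambda}.$$

These properties imply the inequality in (i). They also imply (iii) with $\mathcal I_n=[-\log n,\log n]$. Indeed, $\zeta_n^{-1}=O(\log^2n)$, $n\eta^2e^{-(2\kappa+\delta)\lambda}\le e^{-\delta\lambda}$, and the normal tail beyond $\log n$ is $o(1/n)$. It remains to choose $f_0$ and $\eta$ so that $f_0\pm g_1$ belongs to the class.

For Theorem 1, let $f_0$ be a Cauchy density whose scale is so large that $\|f_0^{(m)}\|\le\delta\sqrt c$. Choose $\eta$ so that $\|g_1^{(m)}\|=(1-\delta)\sqrt c$. Since $\|g_1^{(m)}\|\sim T'^m\|g_1\|$, we have $\eta\to0$, while $\|\nu\|\le C$ because $\alpha=0$. Proposition 2 gives

$$R_n\ge\{1-o(1)\}(1-\delta)^2c\Big\{\frac{\kappa s^2}{(1+\delta)^3\log n}\Big\}^m .$$

For Theorem 2, let $f_0=\varphi_\tau*f_C$, with $f_C$ the standard Cauchy density. Take $B$ so large that $\vartheta=1-\tau^2/B^2\ge1/(1+\delta)$. A Gaussian integral shows that

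$$g_1=\varphi_\tau*g_0,\qquad g_0(x)=\eta\,e^{\tau^2T'^2/(2\vartheta)}\varphi_{B\sqrt\vartheta}(x)\sin(T'x/\vartheta).$$

Choose $\eta=\eta_0e^{-\tau^2T'^2/(2\vartheta)}$, with a constant $\eta_0\in(0,1]$ so small that $|g_0|\le f_C$. Then $f_0\pm g_1\in\mathcal N(\tau)$ and

$$\eta_0e^{-(1+\delta)^4\alpha\lambda}\le\eta\le e^{-\alpha\lambda}.$$

Also $\eta\|\nu\|\to0$, because $\beta'<\alpha$. Proposition 2 gives $R_n\ge C^{-1}n^{-(1+\delta)^4\alpha/(\alpha+\kappa)}$. Letting $\delta\downarrow0$ proves both theorems. □

**Proof of Remark 1.** Apply (A.4) with the given $\rho$, with $\alpha'=0$, and with $\rho(1+\delta)\lambda$ in place of $\lambda$. This yields the conclusion of Lemma 3 with $\beta'=0$ and with $1+\rho/3$ in place of $\kappa(\alpha)$. The functions built in Proposition 2 satisfy $\sigma_\theta^2\ge(1-\rho)d^2$. The lower bound proofs above now apply with $\kappa=1+\rho/3$. □

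### A.5. Proof of Theorem 3

Vanishing homoscedastic errors have been studied by [8], [9] and [5]; in particular, the noise level in part (c) is familiar from [8]. Here we must also handle the unknown $\sigma$ and the possible jumps of $f_X$ at $\pm1$.

Functions $u\in H^m(-1,1)$ are extended by zero, and $\|u^{(m)}\|$ is computed on $(-1,1)$.

**Lemma 5.** *For each $\delta>0$ there is a constant $C_\delta$ such that, for all $T\ge1$ and all real $u\in H^m(-1,1)$,*

$$\|u\|^2\le C_\delta\|\Pi_Tu\|^2+(1+\delta)T^{-2m}\|u^{(m)}\|^2.\tag{A.6}$$

**Proof.** Assume that $\|u\|=1$, and put $x=\|\Pi_Tu\|$ and $y=T^{-m}\|u^{(m)}\|$. Then $0<x\le1$, because $u^{\rm ft}$ is entire. Dividing by $(-it)^m$ in the Fourier domain gives $F\in H^m(\mathbb R)$ with $F^{(m)}=u-\Pi_Tu$ and $\|F\|\le T^{-m}$.

On an interval of length $1/\omega$, the rescaled Sobolev inequality reads

$$\sup|h^{(j)}|\le C\omega^{j+1/2}\big(\|h\|+\omega^{-m}\|h^{(m)}\|\big),\qquad0\le j<m.$$

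Apply it to $u$ just inside $[-1,1]$, with $\omega=T$. Apply it also to $F$ just outside $[-1,1]$, where $F^{(m)}=-\Pi_Tu$, with $\omega=Tx^{1/m}$. We obtain

$$|u^{(j)}(\pm1)|\le CT^{j+1/2}(1+y),\qquad|F^{(m-1-j)}(\pm1)|\le CT^{-j-1/2}x^{1/(2m)}.$$

Integrating by parts $m$ times then gives

$$1-x^2=\int_{-1}^1uF^{(m)}\le y+C(1+y)x^{1/(2m)}.$$

So there is $x_0>0$, depending only on $\delta$ and $m$, such that $x\le x_0$ forces $(1+\delta)y^2\ge1$. Thus (A.6) holds with $C_\delta=x_0^{-2}$. □

Define the boundary-corrected estimator

$$\tilde f_T=\operatorname*{argmin}_{u\in H^m(-1,1)}\big\{C_\delta\|\Pi_Tu-\hat f_T\|^2+(1+\delta)T^{-2m}\|u^{(m)}\|^2\big\}.\tag{A.7}$$

In a weighted product of $L_2$ spaces, this is the orthogonal projection of $(\hat f_T,0)$ onto the subspace of pairs $(\Pi_Tu,u^{(m)})$. That subspace is closed by (A.6). Projection does not increase the distance to $(\Pi_Tf_X,f_X^{(m)})$, so applying (A.6) to $\tilde f_T-f_X$ gives

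$$\|\tilde f_T-f_X\|^2\le C_\delta\|\hat f_T-\Pi_Tf_X\|^2+(1+\delta)cT^{-2m},\qquad f_X\in\mathcal F(c,m).\tag{A.8}$$

Note also that $\|f_X\|$ is bounded over $\mathcal F(c,m)$, since $\int|f_X|=1$ and $\|f_X^{(m)}\|^2\le c$.

**Proof of (b).** Write $\kappa=\kappa(\alpha)$ and let $\lambda=\Lambda_n/(2\kappa)$. Then

$$\lambda\to\infty,\qquad d^2\lambda\to0,\qquad m\log(1/d)/\lambda\to\alpha,$$

and $T\asymp\sqrt\lambda/d$ in both Propositions 1 and 2.

For the upper bound, the first term in (3.4) is $o(T^{-2m})$, because $\beta>\alpha$ or $\beta=\infty$. The second term is at most $CT^{-2m}\lambda^{m+1/2}e^{-\delta\lambda/2}$. By (A.8),

$$R_n\le\{1+\delta+o(1)\}\,c\Big\{\frac{\kappa s^2}{(1-\delta)\Lambda_n}\Big\}^m.$$

For the lower bound, take $T$ as in Proposition 2 and let $f_0=1/2$ on $[-1,1]$. Put $T'=(1+\delta)T$, $N=\lceil6\lambda\rceil$ and $\ell=e/(\delta T)$. Let $\omega_N$ be the density of a sum of $N$ independent uniform variables on $[-1,1]$, and define

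$$g(x)=\eta\,\omega_N(x/\ell)\sin(T'x).$$

Its support has length $2N\ell\asymp\lambda/T\to0$. We can therefore place $M=\lfloor1/(2N\ell)\rfloor\asymp T/\lambda$ translates $g_1,\dots,g_M$ of $g$ in $[-1/2,1/2]$ without overlap.

With $\operatorname{sinc}u=(\sin u)/u$, we have

$$|g^{\rm ft}(t)|=\tfrac12\eta\ell\,\big|\operatorname{sinc}^N\{\ell(t-T')\}-\operatorname{sinc}^N\{\ell(t+T')\}\big|.$$

Integrating over $\ell|t-T'|\le N^{-1/2}$ shows that $\|g\|^2\ge C^{-1}\eta^2\ell N^{-1/2}$. Outside $E=\{t:T<|t|<(1+2\delta)T\}$, the quantity $u=\ell\,\big||t|-T'\big|$ is at least $e$, and $|g^{\rm ft}(t)|\le\eta\ell u^{-N}$. Hence

$$\int_{\mathbb R\setminus E}\big(1+|t/T|^{2m}\big)|g^{\rm ft}(t)|^2dt\le C\eta^2\ell e^{-2N}\le C\sqrt\lambda\,e^{-12\lambda}\|g\|^2.$$

For large $n$, this gives (ii). It also gives $\|g^{(j)}\|\le\{(1+3\delta)T\}^j\|g\|$ for $1\le j\le m$.

Choose $\eta$ so that $M\|g\|^2=c\{(1+3\delta)T\}^{-2m}$. Then $\|f_\theta^{(m)}\|^2\le c$ for all $\theta$, and

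$$\|g\|^2\le C\lambda T^{-2m-1}\le Cd^{2m+1},\qquad\|g\|_\infty^2\le\|g\|\,\|g'\|\le C\lambda T^{-2m}\le Cd^{2m}.$$

Thus $\|\nu\|\,\|g\|_\infty\le Cd^me^{\beta'\lambda}\to0$, because $\beta'=0$ or $\beta'<\alpha$. This proves (i).

For (iii), take $\mathcal I_n=[-1,1]$ and $\zeta_n=1/5$. The first quantity in (iii) is at most $Cnd^{2m+1}e^{-\Lambda_n-\delta\lambda}=Ce^{-\delta\lambda}$. The second is at most $2ne^{-1/(8s^2)}$, which tends to zero because $d^2\log n\to0$. Proposition 2 gives

$$R_n\ge\{1-o(1)\}\,c\Big\{\frac{\kappa s^2}{(1+3\delta)^2(1+\delta)\Lambda_n}\Big\}^m.$$

Letting $\delta\downarrow0$ in the two bounds proves (b). □

**Proof of (c).** If $d=O(n^{-1/(2m+1)})$, use (3.4) and (A.8) with $\alpha=\infty$, $\delta=1/2$ and $T=n^{1/(2m+1)}$. Then $\lambda=s^2T^2$ is bounded, so $R_n=O(T/n+T^{-2m})$, as claimed.

Otherwise, $\Lambda_n\to\infty$ along a subsequence. Since $R_n$ is nondecreasing in $d$, we may decrease $d$ so that, along this subsequence, $\Lambda_n\to\infty$ and $\Lambda_n=o(\log n)$. Part (b) then gives

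$$n^{2m/(2m+1)}R_n\asymp\Lambda_n^{-m}e^{2m\Lambda_n/(2m+1)}\to\infty.\qquad\square$$

**Proof of (a).** We combine the Legendre expansion of [3] with the complex-variable device of [21]. For the lower bound we match moments, as in [13]. Put $D_n=d^2\log n$, and let $e_k$ be the orthonormal Legendre polynomials on $[-1,1]$.

*Upper bound.* Given $X_l$, the variable

$$Z_l=Y_l-X_l+i(W_{l,1}-W_{l,2})/\sqrt{2J}$$

is a rotation invariant complex normal variable, and $\mathbb E|Z_l|^{2k}\le k!(2s^2)^k$. So the observable quantity $\operatorname{Re}e_k(X_l+Z_l)$ is unbiased for $\langle f_X,e_k\rangle$. We average these quantities over $l$ and truncate the Legendre series at $K$.

Laplace's integral formula gives $|e_k(z)|\le(k+1/2)^{1/2}(1+2|z|)^k$. The integrated variance is therefore at most $n^{-1}(K+1)^2(18+16s^2K)^K$. The classical identity (see Chapter 3 of [18])

$$\sum_{k\ge m}\frac{(k+m)!}{(k-m)!}\langle f_X,e_k\rangle^2=\int_{-1}^1(1-x^2)^m\{f_X^{(m)}(x)\}^2dx$$

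bounds the integrated squared bias by $\{1+o(1)\}cK^{-2m}$.

If $D_n\to\infty$, take $K=\lfloor(1-\delta)\log n/\log D_n\rfloor$. If $D_n\asymp1$, take $K=\lfloor\epsilon\log n\rfloor$ with $\epsilon$ small. In both cases the variance is bounded by a negative power of $n$, and the upper bounds follow.

*Lower bound.* Let $\sigma\equiv d$, so that the $Y_i$ are sufficient, and let $f_0=1/2$ on $[-1,1]$. Fix an integer $p>m$, and on $[-1,1]$ define

$$g(x)=\eta\,(1-x^2)^{p-1/2}\cos\{(K+2p+1)\arccos x\},$$

with $\eta$ chosen so that $\|g^{(m)}\|^2=c$. By the orthogonality of the Chebyshev polynomials, $\int x^kg(x)\,dx=0$ for $0\le k\le K$. Differentiation and the Riemann–Lebesgue lemma give, as $K\to\infty$,

$$\|g\|^2\sim c\,\varrho_pK^{-2m},\qquad\varrho_p=\frac{\int_{-1}^1(1-x^2)^{2p-1}dx}{\int_{-1}^1(1-x^2)^{2p-1-m}dx}.$$

Here $\varrho_p\to1$ as $p\to\infty$. For fixed $p$ we have $\eta\to0$, so $f_0\pm g\in\mathcal F(c,m)$ for large $K$.

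We have $f_0*\varphi_s\ge e^{-1/(2s^2)}\varphi_s$ and $\int\varphi_s(y-x)\varphi_s(y-x')/\varphi_s(y)\,dy=e^{xx'/s^2}$. The squared Hellinger distance between the densities $(f_0\pm g)*\varphi_s$ is therefore at most

$$2e^{1/(2s^2)}\sum_{k>K}\frac{\{\int x^kg(x)\,dx\}^2}{k!\,s^{2k}}\le2n^{J/(2D_n)}\sum_{k>K}\Big(\frac e{Ks^2}\Big)^k.$$

This is $o(1/n)$ if $D_n\to\infty$ and $K=\lceil(1+\delta)\log n/\log D_n\rceil$. It is also $o(1/n)$ if $D_n\asymp1$ and $K=\lceil C\log n\rceil$ with $C$ large. Step 3 of the proof of Proposition 2, with $M=1$, gives

$$R_n\ge R_n^0\ge\{1-o(1)\}\,c\,\varrho_pK^{-2m}.$$

Letting $p\to\infty$ and $\delta\downarrow0$ completes the proof. □
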